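# A Short Proof of the Tight Bound for Intergroup and Intragroup Fair Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of locating one facility on the real line for strategic agents who belong to publicly known groups. Zhou, Li and Chan (IJCAI 2022) introduced two objectives for intergroup and intragroup fairness (IIF). They proved that, with at least two groups of unrestricted size, the best approximation ratio of a deterministic strategyproof mechanism is 4 for both, and that every order statistic attains it. We give a self-contained proof with one short paragraph for each bound, covering both objectives at once. The upper bound needs no transformation of the profile, and the lower bound evaluates the objective at only two points. The same arguments give the exact best deterministic ratio for the second objective on any fixed partition whose second largest group has $q\ge2$ agents: it is $4-2/q$.

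## 1 Introduction

In a facility location problem (FLP), agents report points on the real line and a mechanism chooses a point for a facility. Each agent wants the facility nearby and may lie to bring it closer. Following Procaccia and Tennenholtz [2009], one asks how well a social objective can be approximated by a mechanism under which lying never helps. Chan et al. [2021] survey the area.

Zhou, Li and Chan [2022], henceforth ZLC, posed this question for agents divided into groups. Their paper treats several objectives, and its one matching pair of finite bounds concerns the objectives $IIF_1$ and $IIF_2$, which add the envy inside a group to a group's average cost. We take this result, their Theorems 8 and 9, as the main theorem.

**Main Theorem** (ZLC). *For each of $IIF_1$ and $IIF_2$, placing the facility at the $k$th smallest report is strategyproof and 4-approximate, for every $1\le k\le n$. For every fixed number $m\ge2$ of groups, with group sizes unrestricted, no deterministic strategyproof mechanism has a smaller ratio.*

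**Key Challenges and Contribution.** The envy term is a difference of costs, so it can fall when an agent moves away from the facility. This makes arguments that push agents toward a worst case delicate. A second difficulty is that the lower bound must control an arbitrary strategyproof mechanism while many agents change position. Table 1 shows how the two proofs handle these points.

| Step | ZLC | This paper |
|---|---|---|
| UB: instance analyzed | auxiliary profile, with two monotonicity claims | the given profile |
| UB: position of the optimum | fixed on one side of the facility | not used |
| LB: incentive tool | cited result on coalitions | an agent who can get cost 0 gets it truthfully |
| LB: locations examined | the midpoint and all points outside an open interval | two points |

*Table 1: The two proofs of the upper bound (UB) and the lower bound (LB).*

- For the upper bound (Theorem 1), we show that a location of objective value $R$ has every agent within distance $R$. A facility at any agent therefore gives costs in $[0,2R]$, so each of the two terms of the objective is at most $2R$.
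- For the lower bound (Theorem 2), we move agents onto the facility, which cannot displace it. The output on the hard profile is then known exactly.
- As a by-product (Corollary 1), the best deterministic ratio for $IIF_2$ on a fixed partition is $4-2/q$ whenever the second largest group has size $q\ge2$.

Section 4, which the Main Theorem does not need, gives compact derivations of the other constant upper bounds of ZLC. Their ratio-3 proofs were already short, and we claim no new idea for those.

**Related Work.** Marsh and Schilling [1994] review equity measures in location analysis, and Cai et al. [2016] study envy under strategyproofness. Order statistics are among the strategyproof rules of Moulin [1980].

The closest work is ZLC, whose proof of the Main Theorem is the only one we know. We retain two of its ingredients. One is the inequality "average plus envy is at least the maximum", which they use to justify their profile transformation. The other is the starting profile for the lower bound, with two groups concentrated at opposite ends.

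That any agent's location 2-approximates the maximum cost goes back to Procaccia and Tennenholtz [2009], as does moving an agent onto the facility to prove a lower bound. Our Lemma 1 iterates that move and is folklore. It is related to the uncompromising property of Border and Jordan [1983] and to the partial group strategyproofness of Lu et al. [2010], which ZLC invoke. Our contribution is to show that these elementary facts alone suffice.

Among later papers, Li et al. [2024] study IIF objectives for an obnoxious facility, and Amanatidis et al. [2024] study group-fair metric distortion. Guo and Zhou [2026] give a deterministic 2-approximation for weighted total group costs. This covers the two objectives of Section 4, for which they also cite earlier 2-approximations. Their objectives have no envy term.

## 2 Preliminary

This section fixes the model and the objectives.

### 2.1 Group-Fair Facility Location Problems

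The agents $N=\{1,\dots,n\}$ are partitioned into nonempty, publicly known groups $G_1,\dots,G_m$. A profile $x=(x_1,\dots,x_n)\in\mathbb R^n$ lists their locations, not necessarily in sorted order. A facility at $y$ costs agent $i$ the amount $|y-x_i|$. A deterministic mechanism $f$ maps profiles to facility locations and may depend on the partition.

**Definition 1.** A deterministic mechanism $f$ is **strategyproof** if
$$|f(x)-x_i|\le|f(x_i',x_{-i})-x_i|$$
for every profile $x$, agent $i$ and report $x_i'$.

For an objective $F$, the mechanism is *$\alpha$-approximate* if $F(f(x),x)\le\alpha F(z,x)$ on every instance and for every $z\in\mathbb R$. Its *approximation ratio* is the least such $\alpha$, or $\infty$ if there is none. For a randomized mechanism, the left side is an expectation. We write $F(y)$ when the profile is clear.

### 2.2 The IIF Objectives

The average cost and the envy of group $G_j$ are
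$$\mathrm{avg}_j(y)=\frac1{|G_j|}\sum_{i\in G_j}|y-x_i|,\qquad \mathrm{env}_j(y)=\max_{i\in G_j}|y-x_i|-\min_{i\in G_j}|y-x_i|.$$
The two objectives to be minimized are
$$IIF_1(y)=\max_j\mathrm{avg}_j(y)+\max_j\mathrm{env}_j(y),\qquad IIF_2(y)=\max_j\{\mathrm{avg}_j(y)+\mathrm{env}_j(y)\}.$$

## 3 Intergroup and Intragroup Fairness

In this section we prove the Main Theorem. Throughout, $F$ is either $IIF_1$ or $IIF_2$. In both cases $F$ equals some group's average cost plus some group's envy, and $F\ge\mathrm{avg}_j+\mathrm{env}_j$ for every $j$.

**kth-Location Deterministic Mechanism** ($k$-LDM). *Output the $k$th smallest report.*

**Proposition 1.** *$k$-LDM is strategyproof.*

*Proof.* Fix an agent. Let $a$ and $b$ be the $(k-1)$th and $k$th smallest of the other reports, with $a=-\infty$ if $k=1$ and $b=+\infty$ if $k=n$. The output is the point of $[a,b]$ nearest to her report, so reporting truthfully is best. ∎

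**Theorem 1.** *If $y$ is the location of any agent, then $F(y)\le4F(z)$ for every $z$. In particular, $k$-LDM is 4-approximate for $IIF_1$ and $IIF_2$, for every $1\le k\le n$.*

*Proof.* A group's largest cost is its smallest cost plus its envy, and its smallest cost is at most its average. So for every $j$ and $i\in G_j$,
$$|z-x_i|\le\mathrm{avg}_j(z)+\mathrm{env}_j(z)\le F(z).$$
Any two agents are therefore within $2F(z)$ of each other, and all costs at $y$ lie in $[0,2F(z)]$. An average of such costs is at most $2F(z)$, and so is a difference of two of them. Hence $F(y)\le4F(z)$. ∎

The lower bound uses strategyproofness only through the following fact.

**Lemma 1.** *Let $f$ be deterministic and strategyproof, with $f(x)=y$. If any set of agents is moved to $y$, the output remains $y$.*

*Proof.* Move one agent to $y$. She could get cost 0 by reporting her old location, so her truthful cost is 0 and the output is still $y$. Repeat for the other agents in the set. ∎

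**Theorem 2.** *Fix a partition with two groups of at least $q\ge2$ agents each. On this partition, every deterministic strategyproof mechanism has ratio at least $4-2/q$ for $IIF_1$ and for $IIF_2$.*

*Proof.* Call the two groups $G_1$ and $G_2$. Place one member of $G_1$ and all but one member of $G_2$ at 1, and every other agent at 0. Let $y$ be the output, choose $p\in\{0,1\}$ with $p\ne y$, and put $D=|p-y|>0$. Move all agents not at $p$ to $y$. By Lemma 1, the output remains $y$. Now one group ($G_1$ if $p=0$, and $G_2$ if $p=1$) has exactly one member at $y$ and the rest at $p$. Its average cost is at least $(1-1/q)D$ and its envy is $D$. At the midpoint $z=(p+y)/2$, every agent has cost $D/2$, so $F(z)=D/2$. Thus
$$F(y)\ge(2-1/q)D=(4-2/q)F(z).\qquad∎$$

Letting $q\to\infty$ gives the lower bound of 4 for every fixed $m\ge2$. **This completes the proof of the Main Theorem.**

For $IIF_2$, the finite bound in Theorem 2 is exact, and it is attained by a mechanism that ZLC designed for other objectives. Below, "median" means the left median. Recall that it minimizes the total distance to the points concerned.

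**Majority Group Deterministic Mechanism** (MGDM). *Output the median report of the lowest-indexed group of maximum size.*

MGDM is an order statistic of a fixed set of agents, so it is strategyproof by Proposition 1.

**Corollary 1.** *Fix a partition with $m\ge2$, $|G_1|\ge\dots\ge|G_m|$ and $q=|G_2|\ge2$. The best ratio of a deterministic strategyproof mechanism for $IIF_2$ on this partition is $4-2/q$, and MGDM attains it.*

*Proof.* Theorem 2 gives the lower bound. For the upper bound, let $y$ be the median of $G_1$, take any $z$, and put $R=IIF_2(z)$. As in Theorem 1, all costs at $y$ lie in $[0,2R]$. For the first group,
$$\mathrm{avg}_1(y)+\mathrm{env}_1(y)\le\mathrm{avg}_1(z)+2R\le3R\le(4-2/q)R.$$
Any other group $G_j$ has size $s\le q$. If its largest and smallest costs at $y$ are $u$ and $v$, then
$$\mathrm{avg}_j(y)+\mathrm{env}_j(y)\le\frac{(s-1)u+v}{s}+u-v\le(2-1/s)u\le(4-2/q)R.\qquad∎$$

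The estimate $3R$ also shows that the median is 3-approximate for both objectives when $m=1$. The assumption $m\ge2$ in the Main Theorem is therefore necessary.

## 4 Other Group-Fair Objectives

In this section we recover Theorems 3, 6 and 7 and Corollary 2 of ZLC. For a nonempty $S\subseteq N$, let $T_S(y)=\sum_{i\in S}|y-x_i|$ and let $\mu_S$ be the median location of $S$. For all $y$ and $z$, the triangle inequality and the optimality of the median give
$$T_S(y)\le T_S(z)+|S|\,|y-z|,\tag{1}$$
$$|S|\,|\mu_S-z|\le T_S(\mu_S)+T_S(z)\le2T_S(z).\tag{2}$$
These are the estimates of ZLC, in the form used by Amanatidis et al. [2024, Theorem 3.2].

### 4.1 Maximum Total Group Cost

The objective here is $mtgc(y)=\max_jT_{G_j}(y)$.

**Theorem 3.** *MGDM is 3-approximate for $mtgc$.*

*Proof.* Let $S$ be the largest group chosen by MGDM. For every $j$ and $z$, inequalities (1) and (2) and $|G_j|\le|S|$ give $T_{G_j}(\mu_S)\le T_{G_j}(z)+2T_S(z)\le3\,mtgc(z)$. ∎

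### 4.2 Maximum Average Group Cost

The objective here is $magc(y)=\max_j\mathrm{avg}_j(y)$. Two further mechanisms are involved.

**Median Deterministic Mechanism** (MDM). *Output $\mu_N$.*

**Narrow Randomized Mechanism** (NRM). *Let $\ell$ and $r$ be the smallest and largest group medians. Output $\ell$, $(\ell+r)/2$ and $r$ with probabilities $1/4$, $1/2$ and $1/4$.*

**Theorem 4.** *For $magc$, MDM and MGDM are 3-approximate and NRM is 2-approximate.*

*Proof.* Each $\mathrm{avg}_j$ is convex with a minimizer in $[\ell,r]$, so $magc$ has a minimizer $z\in[\ell,r]$. Put $R=magc(z)$. By (1), $magc(y)\le R+|y-z|$ for every $y$. If $S$ is a group or $S=N$, then $T_S(z)\le|S|R$, so (2) gives $|\mu_S-z|\le2R$. This proves both bounds of 3. It also shows that $a=z-\ell$ and $b=r-z$ lie in $[0,2R]$. The output $Y$ of NRM therefore satisfies
$$\mathbb E|Y-z|=\frac{a+b+|a-b|}{4}=\frac{\max\{a,b\}}2\le R,$$
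and so $\mathbb E[magc(Y)]\le2R$. ∎

Rescaled examples of ZLC show that these analyses are tight.

**Example 1.** Let $G_1$ have agents at 0 and 2, and let $G_2$ have two agents at 3. Location 2 has $mtgc=2$ and $magc=1$. MGDM outputs 0, where the values are 6 and 3. NRM has expected $magc$ equal to $\frac14\cdot3+\frac12\cdot\frac32+\frac14\cdot2=2$. For MDM, give $G_1$ instead $t$ agents at 0 and $t-1$ at 2, and give $G_2$ one agent at 3. The output is 0, with $magc(0)=3$, whereas $magc(2)=2t/(2t-1)\to1$.

## 5 Conclusion

The IIF bound of 4 is a product of two factors of 2. One compares the diameter of the agents with their radius, and the other counts the two terms of the objective. The proofs of Theorems 1 and 2 do not use the order of the line. They apply in any metric space with at least two points in which every pair has a midpoint, such as Euclidean space. There, choosing a fixed agent's location is strategyproof and attains the best deterministic ratio, 4, for $m\ge2$ groups of unrestricted size. Lemma 1 is specific to deterministic mechanisms, so our argument leaves the best randomized ratio for the IIF objectives undetermined.
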